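# A structured SR1 trust-region method can converge logarithmically on least-squares problems with convex objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inner solver of the augmented Lagrangian method of Borie, Bastin and Dellacherie, in which a Gauss–Newton matrix is corrected by a safeguarded structured SR1 update. The correction depends on the residuals, and not only on the objective. We show that this dependence can slow the solver down exponentially.

We construct smooth residuals in two variables on which the solver reproduces the gradient method with step sizes of order $1/k$. The criticality measure can then decay like an arbitrarily small power of $1/k$ for a convex quadratic objective, and like $(\log k)^{-3/2}$ for a convex quartic.

For convex objectives on boxes, with uniformly bounded data and an optimal value bounded below by a positive constant, the worst-case number of iterations to reach a tolerance $\omega$ is $\exp(\Theta(\omega^{-1}))$ if the level sets have bounded diameter, and $\exp(\Theta(\omega^{-2}))$ otherwise. On the first class, the unstructured SR1 update with the same safeguard needs $O(\omega^{-2})$ iterations, provided that shortening a step never improves the model. The lower bound $\exp(\omega^{-2})$ also holds for the complete method, with a nonconvex objective in three variables. The lower bounds assume exact arithmetic and a safeguard constant of at most $1/2$.

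**Keywords:** nonlinear least squares, structured quasi-Newton update, trust-region method, worst-case complexity.

## 1 Introduction

We consider the subproblem
$$
\min_{x\in\Omega}\ \varphi(x)=\tfrac12\|r(x)\|^2+\langle\lambda,c(x)\rangle+\tfrac\mu2\|c(x)\|^2,\qquad \Omega=\{x\in\mathbb R^n\mid Ax=b,\ l\le x\le u\},\tag{1.1}
$$
which an augmented Lagrangian (AL) method for constrained least squares solves at each outer iteration. The residuals $r$ and the constraints $c$ have Jacobians $J$ and $C$, and $\lambda$ and $\mu>0$ are fixed.

Structured quasi-Newton methods keep the Gauss–Newton (GN) part of the Hessian and learn the remainder from differences of Jacobians [1, 5], often with a rule for switching the correction off [8]. Borie, Bastin and Dellacherie [2] carry this approach over to (1.1), with a symmetric rank-one (SR1) update inside a trust-region method. They prove that their inner solver terminates if
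$$
\Big(1+\max_{i\le k}\|H_i\|\Big)(\varphi_k-\varphi_{k+1})\to0,\tag{1.2}
$$
where $H_k$ is the model Hessian [2, Theorem 5]. No rate is given. Since the GN model alone reaches a tolerance $\omega$ in $O(\omega^{-2})$ iterations, one may hope for a similar guarantee with the correction, at least when $\varphi$ is convex.

The closest earlier results concern general model Hessians. Powell [12] proved convergence when their norms grow at most linearly. Leconte and Orban [9] and Diouane, Habiboullah and Orban [7] obtained sharp complexity bounds under growth conditions, including $\exp(O(\omega^{-2}))$ for linear growth [7]. Their slow examples prescribe the matrices, and so do not show what a given update formula can produce. Whether SR1 matrices attain the growth discussed in [4, Section 8.4] is left open in [9].

The solver of [2] presents two further obstacles to a lower bound. Its gradient, GN matrix and secant vector all come from the same residuals. Moreover, its safeguard contains an absolute term, which rules out updates along short steps. Our results are as follows.

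1. Let $F$ be a smooth function of one variable, bounded together with its first four derivatives, with $F'(0)=-1$. We construct residuals in two variables whose objective is $F$ plus a constant, and on which the solver performs the gradient method with step sizes of order $1/k$ (Theorem 3). Every model is positive definite, and every step minimizes it exactly and is very successful.
2. We deduce lower bounds for convex objectives (Theorems 4 and 5) and, with a nonconvex objective, for the complete method (Theorem 6). They hold with or without hybrid switching, for any safeguard constant $\kappa_{\rm sds}\le1/2$. The value used in [2] is $10^{-8}$.
3. We prove matching upper bounds for the inner solver without (1.2), assuming a positive optimal value in the hybrid case (Theorem 9). We also show that the structure causes the loss. On convex problems, and under a mild condition on the steps, the same safeguard keeps unstructured SR1 matrices bounded (Proposition 10).

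The construction borrows three ideas. We prescribe the iterates and then interpolate, as in [3]. The iterates cycle in one variable while converging in another, as in the BFGS counterexample of Mascarenhas [10]. We adjust $J^\top J$ with pairs of sines and cosines, a device from Nash's work on isometric embeddings [11].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, the $e_i$ are the coordinate vectors, and $g_k=\nabla\varphi(x_k)$. A subscript $k$ on $\varphi$, $r$, $c$, $J$ or $C$ means evaluation at $x_k$. Arithmetic is exact.

Section 2 recalls the algorithm. Section 3 contains the examples, and Section 4 the upper bounds and the comparison with other Hessian approximations.

## 2 The algorithm

### 2.1 Inner minimization

At iteration $k$, the inner solver [2, Algorithm 2] approximately minimizes
$$q_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle$$
subject to $x_k+s\in\Omega$ and $\|s\|_\infty\le\Delta_k$. The iteration is successful, and the step $s_k$ is accepted, if $\rho_k=(\varphi(x_k+s_k)-\varphi_k)/q_k(s_k)\ge\eta_1$. The radius becomes
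$$
\Delta_{k+1}=\begin{cases}\max(\alpha_2\|s_k\|_\infty,\Delta_k)&\text{if }\rho_k\ge\eta_2,\\ \Delta_k&\text{if }\eta_1\le\rho_k<\eta_2,\\ \alpha_1\|s_k\|_\infty&\text{if }0\le\rho_k<\eta_1,\\ \min(\alpha_1\|s_k\|_\infty,\gamma_1\Delta_k)&\text{if }\rho_k<0,\end{cases}\tag{2.1}
$$
where $0<\eta_1\le\eta_2<1$, $\alpha_1,\gamma_1\in(0,1)$ and $\alpha_2>1$. The implementation sets $\Delta_0=\delta_0\|g_0\|_\infty$ for a constant $\delta_0>0$.

A bound is $\varepsilon$-active if it lies within distance $\varepsilon$ of $x_k$. Write
$$
g_k=\tilde g+A^\top\xi+\sum_i\theta_ie_i,\tag{2.2}
$$
where the sum is over the $\varepsilon$-active bounds, and $\tilde g$ is orthogonal to these $e_i$ and to the rows of $A$. The correct sign is $\theta_i\ge0$ at a lower bound and $\theta_i\le0$ at an upper bound. The criticality measure $\pi_k$ is the maximum of $\|\tilde g\|_\infty$ and of the $|\theta_i|$ with the wrong sign. We denote by $N(\omega)$ the first index with $\pi_k\le\omega$.

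We use the following facts from [2, Lemmas 1, 3 and 10, Theorem 4].

**Proposition 1.** *Suppose that the active linear constraints are linearly independent at every point of $\Omega$. There are positive constants $\bar\varepsilon$, $\kappa_0$ and $\sigma_{\min}$, depending only on $\Omega$, such that the following holds for $0<\varepsilon\le\bar\varepsilon$. Only fixed variables are $\varepsilon$-active at both bounds, $\|\theta\|\le\|g_k\|/\sigma_{\min}$, and*
$$
-q_k(s_k)\ge\frac{\kappa_0\pi_k}2\min\Big(\varepsilon,\ \Delta_k,\ \frac{\kappa_0\pi_k}{2(1+\|H_k\|)}\Big).\tag{2.3}
$$

For a box, one may take $\kappa_0=\sigma_{\min}=1$, and $\bar\varepsilon$ equal to one eighth of the shortest side.

In our examples, the models are positive definite and the step computation meets no new bound. It then has two phases. The model is first minimized along the negative gradient in the free variables, which gives the Cauchy point. The conjugate gradient (CG) method is then run from that point, until the norm of the model gradient has been reduced by a factor $\kappa_{\rm cg}\in(0,1)$. If this gradient vanishes at the Cauchy point, no further move is made.

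### 2.2 Structured Hessian approximation

Let $B_k^{\rm GN}=J_k^\top J_k+\mu C_k^\top C_k$ and $B_0=0$. After a successful iteration, set
$$
\tilde y_k=(J_{k+1}-J_k)^\top r_{k+1}+(C_{k+1}-C_k)^\top(\lambda+\mu c_{k+1}),\qquad p_k=\tilde y_k-B_ks_k .
$$
The update $B_{k+1}=B_k+p_kp_k^\top/\langle p_k,s_k\rangle$ is performed if
$$
|\langle p_k,s_k\rangle|>\kappa_{\rm sds}\,(1+\|s_k\|\,\|p_k\|),\tag{2.4}
$$
where $\kappa_{\rm sds}\in(0,1)$. Otherwise $B_{k+1}=B_k$. The matrices do not change after an unsuccessful iteration.

The *plain* variant uses $H_k=B_k^{\rm GN}+B_k$. The *hybrid* variant includes $B_{k+1}$ in $H_{k+1}$ only if
$$
\varphi_k-\varphi_{k+1}\le\kappa_{\rm hyb}\,\varphi_k,\tag{2.5}
$$
where $\kappa_{\rm hyb}\in(0,1)$.

## 3 Construction of slow instances

In this section there are no nonlinear constraints and no linear equalities, so that $\varphi=\frac12\|r\|^2$. We assume $\kappa_{\rm sds}\le1/2$ and $0\le\varepsilon\le1$. We write $x=(w,z)\in\mathbb R^2$ and $E=e_2e_2^\top$. We also fix a smooth nonincreasing function $\vartheta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

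The objective will depend on $z$ only. The solver will take long steps in $w$, which pass the test (2.4). Any three consecutive updates after the first will cancel, except for an added curvature in the direction $z$.

### 3.1 The prescribed iterates

Let $F\in C^\infty(\mathbb R)$ satisfy
$$
F'(0)=-1,\qquad |F^{(j)}|\le L_F\quad(0\le j\le4).\tag{3.1}
$$
Choose $h\in(0,1]$ and
$$
\Lambda\ge\max\big(10L_F/h,\ 3/h^2,\ 6(L_F^2+3)\big).\tag{3.2}
$$
In particular $\Lambda\ge24$. With $\Lambda_k=\Lambda\max(k,1)$, define
$$
z_0=0,\qquad d_k=-F'(z_k)/\Lambda_k,\qquad z_{k+1}=z_k+d_k.\tag{3.3}
$$
By the mean value theorem, $F'(z_{k+1})=F'(z_k)(1-F''(\zeta)/\Lambda_k)$ for some $\zeta$. Hence $F'(z_k)<0$ and $0<d_k\le h/10$ for all $k$.

Define integers by $i_0=0$ and
$$
i_{k+1}=\begin{cases}i_k+1&\text{if }i_k-z_k<3,\\ i_k-2&\text{otherwise.}\end{cases}
$$
By induction, $0\le i_k-z_k<4$ and $i_k\equiv k\pmod3$. In particular $i_k\ge1$ for $k\ge1$. Set
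$$
x_k=(hi_k,z_k),\qquad s_k=x_{k+1}-x_k=(\sigma_k,d_k),\qquad v_k=(d_k,-\sigma_k).
$$
Thus $\sigma_k\in\{h,-2h\}$ and $\langle v_k,s_k\rangle=0$.

We next prescribe the corrections. With indices read modulo $3$, let
$$
G_0=\begin{pmatrix}12&2\\2&2\end{pmatrix},\qquad G_1=\begin{pmatrix}10&0\\0&1\end{pmatrix},\qquad G_2=\begin{pmatrix}6&2\\2&1\end{pmatrix},
$$
and put
$$
B_0=0,\qquad B_k=\Lambda(kE-G_k)\quad(k\ge1).\tag{3.4}
$$
The increments $(B_{k+1}-B_k)/\Lambda$ have rank one. For $k=0$, and for $k\ge1$ congruent to $1$, $2$ and $0$, they are respectively
$$
\begin{pmatrix}-10&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}4&-2\\-2&1\end{pmatrix},\qquad\begin{pmatrix}-6&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}2&2\\2&2\end{pmatrix}.\tag{3.5}
$$

Finally, let $a_0=(4,3)/\sqrt6$, $a_1=(6,0)/\sqrt6$ and $a_2=(4,2)/\sqrt6$, also indexed modulo $3$. Direct computation gives
$$
(G_{i+1}-I)e_2=(a_{i+1})_2\,a_i,\qquad G_i-a_ia_i^\top\succeq\tfrac16I.\tag{3.6}
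$$
Indeed, for $i=0,1,2$, both sides of the identity equal $(0,0)$, $(2,0)$ and $(2,1)$. The matrices $6(G_i-a_ia_i^\top)$ are $\operatorname{diag}(56,3)$, $\operatorname{diag}(24,6)$ and $\left(\begin{smallmatrix}20&4\\4&2\end{smallmatrix}\right)$.

### 3.2 The residuals

The next lemma realizes these data with smooth residuals, although the points $x_k$ may accumulate. Let $\hat v(z)=(1/\Lambda,\,-h\vartheta(-2\Lambda z))$, so that $\hat v(0)=v_0$.

**Lemma 2.** *There is $\Gamma_0$, depending only on $L_F$, $h$ and $\Lambda$, with the following property. For every $\Gamma\ge\Gamma_0$, there are $r\in C^\infty(\mathbb R^2,\mathbb R^{25})$ and numbers $\nu_k>0$ such that:*

*(i) $\frac12\|r(w,z)\|^2=F(z)+\Gamma$ on $\mathbb R^2$;*

*(ii) $J_k^\top J_k=\Lambda G_k+\nu_kv_kv_k^\top$ for $k\ge1$, and $(J^\top J)(0,z)=\Lambda E+\hat v(z)\hat v(z)^\top$ for all $z$;*

*(iii) $(J_{k+1}-J_k)^\top r_{k+1}=B_{k+1}s_k$ for $k\ge0$;*

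*(iv) $r$ and its first two derivatives are bounded in terms of $L_F$, $h$, $\Lambda$ and $\Gamma$ only.*

*Proof.* Ten residuals will produce (iii). Fifteen more will produce (i) and (ii) without affecting (iii).

We call $\{w=hi\}$ line $i$. Take smooth functions $\chi_i(w)=\chi_0(w-hi)$, $i\in\mathbb Z$, such that $\sum_i\chi_i^2=1$, where $\chi_0$ is supported in $(-h,h)$ and equals $1$ near $0$. Take a smooth $\beta:\mathbb R\to[0,1]$, supported in $[-5,1]$ and equal to $1$ on $[-4,0]$, and let $\tau(t)=\int_0^t\beta$. Then $\beta(z_k-i_k)=1$ and $\tau(z_k-i_k)=z_k-i_k$.

*The first ten residuals.* For $i\in\mathbb Z$ and $j\in\{i+1,i-2\}$, define the vector
$$
f_{ij}(z)=F'(z)e_2+\Lambda h(j-i)G_je_1-\Lambda(z-j)(G_j-I)e_2,
$$
except that $f_{01}$ is the constant vector $F'(z_1)e_2-B_1s_0$. The function
$$
\Psi_{ij}(w,z)=(w-hi)\,\beta(z-i)\,(f_{ij}(z))_1+\int_i^z\beta(t-i)\,(f_{ij}(t))_2\,dt
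$$
has gradient $\beta(z-i)f_{ij}(z)$ on line $i$.

For a constant $M>0$ chosen below, let $W_i:\mathbb R^2\to\mathbb R^{10}$ have the components
$$
\ell=\sqrt\Lambda\,\big((a_i)_1(w-hi)+(a_i)_2\,\tau(z-i)\big),
$$
$$
U_m=\begin{cases}F'(z)&\text{if }m\equiv i,\\ \tau(z-i)&\text{if }m\equiv i+1,\\0&\text{otherwise,}\end{cases}\qquad m\in\mathbb Z/3\mathbb Z,
$$
$$
V_m=\begin{cases}M&\text{if }m\equiv i,\\ \Psi_{ij}/M&\text{if }m\equiv j\text{ with }j\in\{i+1,i-2\},\\0&\text{otherwise,}\end{cases}\qquad m\in\mathbb Z/6\mathbb Z.
$$
For $i=0$, we replace $\ell$ and the $U_m$ by zero. Set $W=\sum_i\chi_i^2W_i$. This function equals $W_i$ near line $i$. It is bounded, together with its first three derivatives, in terms of $L_F$, $h$, $\Lambda$ and $M$.

*The other fifteen residuals.* For large $\Gamma$, the function
$$R=\big(2F+2\Gamma-2-\|W\|^2\big)^{1/2}$$
is smooth and at least $1$. Its gradient tends to zero uniformly as $\Gamma\to\infty$.

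The $z_k$ are strictly increasing. We may therefore take smooth functions $\beta_k\ge0$, $k\ge1$, with disjoint compact supports and $\beta_k(z_k)=1$. Choose $\nu_k>0$ so small that the derivatives of orders $0,\dots,k+1$ of $\nu_k\beta_kv_kv_k^\top$ have norm at most $2^{-k}$. Then
$$P(z)=\sum_{k\ge1}\nu_k\beta_k(z)\,v_kv_k^\top$$
is smooth and positive semidefinite, and $P$, $P'$, $P''$ have norm at most $1$.

Let $Q_i(z)$ be the value at $(hi,z)$ of
$$\sum_m\nabla U_m\nabla U_m^\top+\sum_m\nabla V_m\nabla V_m^\top+\nabla R\,\nabla R^\top,$$
and define
$$
D_0=\Lambda E+\hat v\hat v^\top-Q_0,\qquad D_i=\Lambda(G_i-a_ia_i^\top)+P-Q_i\quad(i\ne0).
$$
The matrix $\Lambda E+\hat v\hat v^\top$ has determinant $1/\Lambda$ and trace at most $\Lambda+2$. Its eigenvalues are thus at least $\lambda_0=1/(\Lambda(\Lambda+2))$.

Choose $M$, and then $\Gamma_0$, so that the second and third terms of every $Q_i$ have norm at most $\lambda_0/4$. The first term vanishes for $i=0$ and has norm at most $L_F^2+1$ otherwise. By (3.2) and (3.6), we obtain $D_i(z)\succeq\frac12\lambda_0I$ for all $i$ and $z$.

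Writing $D=D_i$, we can now define
$$
\psi_i=\int_0^z\sqrt{D_{22}(t)}\,dt+(w-hi)\frac{D_{12}(z)}{\sqrt{D_{22}(z)}},\qquad \tilde\psi_i=(w-hi)\sqrt{\frac{\det D(z)}{D_{22}(z)}} .
$$
On line $i$, we have $\nabla\psi_i\nabla\psi_i^\top+\nabla\tilde\psi_i\nabla\tilde\psi_i^\top=D_i$. We set $r=(W,Y_0,Y_1,Y_2)$, where
$$
Y_m=\sum_{i\equiv m\ (\mathrm{mod}\ 3)}\chi_i\cdot\big(R,\ \cos\psi_i,\ \sin\psi_i,\ \cos\tilde\psi_i,\ \sin\tilde\psi_i\big).
$$

*Verification.* The terms of each $Y_m$ have disjoint supports. Hence $\|r\|^2=\|W\|^2+R^2+2$, which is (i).

On line $i$, we have $J^\top J=\nabla\ell\,\nabla\ell^\top+Q_i+D_i$. Since $\nabla\ell=0$ on line $0$ and $\nabla\ell(x_k)=\sqrt\Lambda\,a_k$ for $k\ge1$, this gives (ii).

The $D_i$ are uniformly positive definite, and they are uniformly bounded together with two derivatives. The first two derivatives of $\psi_i$ and $\tilde\psi_i$ are therefore uniformly bounded on the support of $\chi_i$, and (iv) follows.

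For (iii), we compute $J_k^\top r_{k+1}$ component by component. Let $k\ge1$, $i=i_k$ and $j=i_{k+1}$, so that $j\equiv i+1\pmod 3$.

- The blocks $Y_m$ contribute nothing. Only the block $m\equiv i$ is nonzero near $x_k$, and it vanishes at $x_{k+1}$.
- By (3.6), $\ell$ contributes $\Lambda(z_{k+1}-j)(G_j-I)e_2$.
- Among the $U_m$, the component $m\equiv i$ vanishes at $x_{k+1}$, and the component $m\equiv i+2$ vanishes near $x_k$. The remaining one contributes $F'(z_{k+1})e_2$.
- Among the $V_m$, only $m\equiv j$ and $m\equiv j+3\pmod6$ can have a nonzero gradient at $x_k$. The first contributes $f_{ij}(z_k)$, and the second vanishes at $x_{k+1}$.

Adding these terms gives
$$
J_k^\top r_{k+1}=\big(F'(z_k)+F'(z_{k+1})-\Lambda d_k\big)e_2+\Lambda G_{k+1}s_k .
$$
By (i), $J_{k+1}^\top r_{k+1}=F'(z_{k+1})e_2$. Since $-F'(z_k)=\Lambda kd_k$, we conclude that
$$(J_{k+1}-J_k)^\top r_{k+1}=\Lambda(k+1)d_ke_2-\Lambda G_{k+1}s_k=B_{k+1}s_k.$$
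For $k=0$, only $V_1$ contributes. Thus $J_0^\top r_1=f_{01}$, and (iii) holds by the choice of $f_{01}$. ∎

### 3.3 Behavior of the inner solver

From now on, we take $\Gamma=\max(\Gamma_0,\ L_F+2L_F/\kappa_{\rm hyb})$.

**Theorem 3.** *Suppose that (3.1) and (3.2) hold and that $\Delta_0\ge3h$. Let $r$ be given by Lemma 2, and let $\Omega$ be a box containing $x_k+[-2,2]^2$ for all $k$. Started at the origin, and until they are stopped, both variants of the inner solver generate the points $x_k$ and the matrices (3.4). For every $k$, the matrix $H_k$ is positive definite, $s_k=-H_k^{-1}g_k$, $\rho_k\ge1$ and $\pi_k=|F'(z_k)|$.*

*Proof.* The test (2.5) always holds, since $\varphi_k-\varphi_{k+1}\le2L_F\le\kappa_{\rm hyb}(\Gamma-L_F)$. The two variants therefore coincide.

Assume that the solver has reached $x_k$ with the correction $B_k$ and a radius $\Delta_k\ge3h$. No bound is $\varepsilon$-active, so $\pi_k=|F'(z_k)|$. With $\nu_0=1$, Lemma 2 gives
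$$
H_k=\Lambda_kE+\nu_kv_kv_k^\top,\qquad g_k=-\Lambda_kd_ke_2 .
$$
This matrix is positive definite because $d_k\ne0$, and $H_ks_k=-g_k$ because $\langle v_k,s_k\rangle=0$.

We first check that the solver computes this step. Let $t=\Lambda_k/(\Lambda_k+\nu_k\sigma_k^2)\in(0,1)$. The Cauchy step is $(0,td_k)$, where the model gradient is $-t\nu_k\sigma_kd_k^2\,e_1\ne0$. The first CG iteration moves to $ts_k$, where the model gradient is $-t\nu_k\sigma_k^2d_k\,e_2$. Its norm has been multiplied by $|\sigma_k|/d_k\ge10$, so CG continues. The second iteration reaches the minimizer $s_k$. These three steps have $\ell_\infty$ norm at most $2h$, and none of them reaches a bound.

Next, $-q_k(s_k)=\frac12\Lambda_kd_k^2$, while
$$\varphi_k-\varphi(x_k+s_k)\ge\big(\Lambda_k-\tfrac12L_F\big)d_k^2\ge\tfrac12\Lambda_kd_k^2.$$
Thus $\rho_k\ge1$, the step is accepted, and the radius does not decrease.

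It remains to examine the update. By Lemma 2(iii), $p_k=(B_{k+1}-B_k)s_k$. The ranges of the matrices (3.5) are spanned by $(1,0)$, $(2,-1)$ or $(1,1)$, and their nonzero eigenvalues are at least $4$ in absolute value. Since $d_k\le|\sigma_k|/10$, the cosine of the angle between $s_k$ and each of these ranges is at least $0.9/\sqrt{2.02}>3/5$. Hence
$$
|\langle p_k,s_k\rangle|\ge\tfrac35\|p_k\|\|s_k\|,\qquad|\langle p_k,s_k\rangle|\ge\tfrac{36}{25}\Lambda h^2>3 .
$$
The right-hand side of (2.4) is then at most $\frac12+\frac56|\langle p_k,s_k\rangle|<|\langle p_k,s_k\rangle|$, and the update is performed. As $B_{k+1}-B_k$ is symmetric of rank one, it equals $p_kp_k^\top/\langle p_k,s_k\rangle$. ∎

Any initial radius is covered by taking $h=\min(1,\Delta_0/3)$. Since $\|g_0\|_\infty=1$, this includes the rule $\Delta_0=\delta_0\|g_0\|_\infty$. In the examples below, $|F'(z_k)|\le1$. Hence $\pi_k$ also equals the norm of the projected gradient, which the implementation of [2] uses on boxes.

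### 3.4 Lower bounds for convex objectives

We begin with single problems.

**Theorem 4.** *Let $p\ge2$ be even, $\Delta_0>0$ and $\Omega=[-2,7]\times[-2,3]$. For every sufficiently large $\Lambda$, there are smooth residuals with*
$$\varphi(w,z)=\tfrac1p(z-1)^p+\text{constant}\quad\text{on }\Omega$$
*for which both variants, started at the origin, satisfy $\|B_k\|=\Theta(k)$ and*
$$
\pi_k=\Theta\big(k^{-1/\Lambda}\big)\ \text{ if }p=2,\qquad \pi_k=\Theta\big((\log k)^{-(p-1)/(p-2)}\big)\ \text{ if }p\ge4 .
$$

*Proof.* Let $F$ be smooth, compactly supported and equal to $(z-1)^p/p$ on $[-2,3]$. Since $F'(z_k)<0$ and $d_k\le1/10$, we have $0\le z_k<1$ and $0\le hi_k<5$. Theorem 3 therefore applies. With $\zeta_k=1-z_k$, it gives $\pi_k=\zeta_k^{p-1}$ and
$$\zeta_{k+1}=\zeta_k\big(1-\zeta_k^{p-2}/(\Lambda k)\big)\qquad(k\ge1).$$
If $p=2$, then $\log\zeta_{k+1}-\log\zeta_k=-1/(\Lambda k)+O(k^{-2})$. If $p\ge4$, then $\zeta_{k+1}^{2-p}-\zeta_k^{2-p}=(p-2)/(\Lambda k)+O(k^{-2})$. Summing over $k$ gives the two rates. ∎

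On these problems, the left-hand side of (1.2) is $O(\pi_k^2)$ and tends to zero. They thus satisfy the hypotheses of [2, Theorem 5]. We now let the problem depend on the tolerance, while keeping its data uniformly bounded.

**Theorem 5.** *Fix $\Delta_0>0$. For all $\omega\in(0,1/3]$ and $Z\in[3,1/\omega]$, there are smooth residuals whose objective is convex and at least $1$ on $\Omega=[-2,Z+7]\times[-2,Z+3]$, and for which both variants, started at the origin, satisfy*
$$N(\omega)\ge\exp(Z/\omega).$$
*The residuals and their first two derivatives are bounded independently of $\omega$ and $Z$.*

*Proof.* Define $F$ on $[-2,\infty)$ by $F(0)=0$ and
$$
F'(z)=-(1-3\omega)\,\vartheta(z)-3\omega\,\vartheta(z-Z).\tag{3.7}
$$
This function is convex. Extend it to $\mathbb R$ by the same formula, multiplied by a fixed cutoff that vanishes for $z\le-3$. Since $\omega Z\le1$, condition (3.1) holds with an absolute constant $L_F$. We may therefore choose $h$, $\Lambda$ and $\Gamma$ independently of $\omega$ and $Z$. As $F'(z_k)<0$, we have $z_k<Z+1$, and Theorem 3 applies.

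We have $\pi_k\ge3\omega$ as long as $z_k\le Z$. The first iterate with $z_k\ge1$ satisfies $z_k\le1.1$, and from then on $d_k\le3\omega/(\Lambda k)$. Hence $z_N>Z$ requires
$$1+\log N\ge\frac{\Lambda(Z-1.1)}{3\omega}\ge\frac{5Z}{\omega},$$
which implies the claim. ∎

The same bound holds for the relative test $\pi_k\le\omega(1+\pi_0)$ used in the experiments of [2], because $\pi_0=1$.

### 3.5 The complete method

The outer loop [2, Algorithm 1] resets the correction to zero before each inner minimization, so the previous bounds do not transfer to it automatically. Without nonlinear constraints, it calls the inner solver with geometrically decreasing tolerances $\omega_K$. Each call starts from the current point with the radius $\delta_0\|g\|_\infty$ and performs at least one iteration. The method stops when a call returns a point whose criticality measure is at most $\omega_*$.

**Theorem 6.** *Fix the other parameters of the complete method. For every sufficiently small $\omega_*>0$, there are a least-squares problem on a box in $\mathbb R^3$ and a starting point from which both variants perform at least $\exp(\omega_*^{-2})$ inner iterations. The residuals are smooth, and are bounded on the box, together with their first two derivatives, independently of $\omega_*$.*

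*Proof.* Take $\omega=\omega_*$ and $Z=1/\omega$. Multiply the first term of (3.7) by $\vartheta(-z-1)$, and apply the cutoff only for $z<-7$. Then $F'$ is unchanged on $[-1,\infty)$, equals $-3\omega$ on $[-7,-2]$, and lies in $[-1,-3\omega]$ on $[-7,Z]$. Apply Lemma 2 with $h=1$ and with $\Lambda\ge2/\kappa_{\rm sds}$ satisfying (3.2).

Add a third variable $x_3$ and the residual $x_3+3/\delta_0$, and let $\Omega=[-2,Z+7]\times[-6,Z+3]\times[0,8]$. Started at zero, this variable has a multiplier of the correct sign and never moves. It does not enter the corrections or the criticality measure, and it makes every initial radius at least $3$.

The map $T(z)=z-F'(z)/\Lambda$ is an increasing bijection, and $T(z)-z\in[3\omega/\Lambda,1/\Lambda]$ on $[-7,0]$. The backward orbit of $0$ begins with $-1/\Lambda$ and contains a point $z^s\in[-4,-3]$. We start at $(0,z^s,0)$.

Consider an iterate on line $0$ with $z^s\le z\le-1/\Lambda$ and a zero correction. By Lemma 2(ii), the model Hessian in $(w,z)$ is $\operatorname{diag}(\Lambda^{-2},\Lambda)$. The step is therefore $(0,d)$ with $d=T(z)-z$, and $\rho\ge1$ as before. Since $\langle\partial_zr,r\rangle=F'$ and $\|\partial_zr\|^2\le\Lambda+1$ on line $0$,
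$$
\begin{aligned}|\langle\tilde y,s\rangle|&=d\,\big|F'(z+d)-F'(z)-\langle\partial_zr(0,z),\,r(0,z+d)-r(0,z)\rangle\big|\\&\le(L_F+\Lambda+1)d^2\le2/\Lambda\le\kappa_{\rm sds}.\end{aligned}
$$
The update is skipped, and the correction remains zero.

There are $O(\log(1/\omega))$ outer iterations with $\omega_K\ge3\omega$. While $z\le-2$, each of them performs one step of length $3\omega/\Lambda$ and fails the final test. For small $\omega$, they all end in $[-4,-2]$. The next call has a tolerance below $3\omega$ and cannot stop while $z\le Z$. It reaches the origin with a zero correction and a radius of at least $3$, and then follows Theorem 3. The count in the proof of Theorem 5 gives the result. ∎

## 4 Convergence analysis

We return to the general subproblem (1.1), with any $\kappa_{\rm sds}\in(0,1)$, and take $0<\varepsilon\le\min(1,\bar\varepsilon)$ and $0<\omega\le1$.

**Assumption 1.** The functions $r$ and $c$ are twice continuously differentiable, $\Omega$ satisfies the hypothesis of Proposition 1, and $\mathcal X=\{x\in\Omega\mid\varphi(x)\le\varphi_0\}$ is compact.

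**Assumption 2.** If the hybrid variant is used, then $\varphi_*=\min_\Omega\varphi$ is positive.

Under these assumptions, we can fix $L\ge1$ such that:

- $\|\nabla\varphi\|$, $\|\nabla^2\varphi\|$ and $\|B^{\rm GN}\|$ are at most $L$ on $(\operatorname{conv}\mathcal X+[-1,1]^n)\cap\Omega$;
- $\|\tilde y\|\le L\|s\|$ for every step $s$ between two points of $\mathcal X$;
- $\varphi_0-\varphi_*\le L$ and $\pi_0/L\le\Delta_0\le L$;
- $\varphi_0/\varphi_*\le L$ in the hybrid case.

Below, $\kappa$ and $K$ denote positive constants that may change from line to line. They depend only on $L$, $n$, $\kappa_0$, $\sigma_{\min}$ and the parameters in (2.1), (2.4) and (2.5). By Proposition 1, $\pi_k\le K$.

### 4.1 Growth of the corrections

Let $S_k$ be the number of successful iterations before iteration $k$. The absolute term in (2.4) shows that the growth in Theorem 4 is the fastest possible.

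**Lemma 7.** *Under Assumptions 1 and 2, $\|B_k\|\le K(1+S_k)$. Moreover, all but at most $K$ of the updates occur at steps with $\|s_k\|\ge\kappa$.*

*Proof.* Consider first an update at an iteration with $H_k=B_k^{\rm GN}+B_k$. The step is accepted, so $|q_k(s_k)|\le L\|s_k\|/\eta_1$. Since $\langle s_k,H_ks_k\rangle=2q_k(s_k)-2\langle g_k,s_k\rangle$, we get
$$
|\langle p_k,s_k\rangle|=|\langle\tilde y_k+B_k^{\rm GN}s_k-H_ks_k,\ s_k\rangle|\le K(\|s_k\|+\|s_k\|^2).
$$
By (2.4), the left-hand side exceeds $\kappa_{\rm sds}$, so $\|s_k\|\ge\kappa$. Using (2.4) again,
$$
\|B_{k+1}-B_k\|=\frac{\|p_k\|^2}{|\langle p_k,s_k\rangle|}\le\frac{|\langle p_k,s_k\rangle|}{\kappa_{\rm sds}^2\|s_k\|^2}\le K .
$$

Any other update occurs in the hybrid variant, when (2.5) failed at the preceding successful iteration. Each such failure multiplies $\varphi$ by less than $1-\kappa_{\rm hyb}$, so there are at most $(\log L)/\kappa_{\rm hyb}$ of these updates. Every update satisfies $\|B_{k+1}-B_k\|\le\|p_k\|/(\kappa_{\rm sds}\|s_k\|)$, and hence
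$$
L+\|B_{k+1}\|\le(1+1/\kappa_{\rm sds})(L+\|B_k\|).\tag{4.1}
$$
The exceptional updates therefore change the linear bound by a constant factor only. ∎

### 4.2 Iteration bounds

The passage from a growth bound to an iteration bound follows [12] and [7]. We give the argument for the measure $\pi_k$ and the rule (2.1), along the lines of [2, Theorem 5].

**Lemma 8.** *Suppose that Assumption 1 holds, and let the $H_k$ be any symmetric matrices. For $k<N$, let $\varpi_k\in(0,\pi_k]$ be nonincreasing and $t_k\ge1$ be nondecreasing, with $1+\|H_k\|\le Kt_k$ and $\varpi_k/t_k\le K\varepsilon$. Then every successful iteration $k<N$ satisfies*
$$
\varphi_k-\varphi_{k+1}\ge\kappa\,\varpi_k^2/t_k,\tag{4.2}
$$
*and $N\le K\big(1+S_N+\log(1+t_{N-1}/\varpi_{N-1})\big)$.*

*Proof.* The sequence $\underline\Delta_k=\varpi_k/t_k$ is nonincreasing and at most $K$. By (2.3),
$$
-q_k(s_k)\ge\kappa\,\varpi_k\min(\Delta_k,\underline\Delta_k).\tag{4.3}
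$$
If iteration $k$ is unsuccessful and $\|s_k\|_\infty\le1$, Taylor's theorem gives
$$(1-\eta_1)|q_k(s_k)|<\varphi(x_k+s_k)-\varphi_k-q_k(s_k)\le Kt_k\|s_k\|_\infty^2.$$
With (4.3), this yields $\|s_k\|_\infty^2\ge\kappa\underline\Delta_k\min(\|s_k\|_\infty,\underline\Delta_k)$, and so $\|s_k\|_\infty\ge\kappa\underline\Delta_k$. The last inequality also holds if $\|s_k\|_\infty>1$.

By (2.1), an unsuccessful iteration leaves a radius of at least $\min(\alpha_1,\gamma_1)\|s_k\|_\infty$, and a successful one does not reduce the radius. Since $\Delta_0\ge\underline\Delta_0/L$, induction gives $\Delta_k\ge\kappa\underline\Delta_k$ for $k<N$. Then (4.3) implies (4.2). The bound on $N$ follows by taking logarithms in
$$\kappa\underline\Delta_{N-1}\le\Delta_{N-1}\le L\,\alpha_2^{S_N}\alpha_1^{N-1-S_N}.\qquad∎$$

**Theorem 9.** *Under Assumptions 1 and 2, both variants satisfy*
$$N(\omega)\le\varepsilon^{-1}\exp(K\omega^{-2}).$$
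*If, in addition, $\varphi$ is convex on $\Omega$, $\operatorname{diam}\mathcal X\le L$ and $\varepsilon\le\omega$, then*
$$N(\omega)\le\varepsilon^{-1}\exp(K\omega^{-1}).$$

*Proof.* Let $N\le N(\omega)$ be a positive integer, and take $t_k=S_k+1/\varepsilon$. By Lemma 7, the conditions of Lemma 8 hold for any nonincreasing $\varpi_k\in(0,\pi_k]$. The sum of $1/t_k$ over the successful iterations $k<N$ is at least $\log(1+\varepsilon S_N)$.

With $\varpi_k=\omega$, summing (4.2) gives $\log(1+\varepsilon S_N)\le K\omega^{-2}$. The bound on $N$ in Lemma 8 then proves the first claim.

In the convex case, let $x_*$ be a minimizer, and insert (2.2) in $\varphi_k-\varphi_*\le\langle g_k,x_k-x_*\rangle$. The term $A^\top\xi$ and the fixed variables contribute nothing. A multiplier of the correct sign contributes at most $|\theta_i|\varepsilon$. The other multipliers and $\tilde g$ contribute at most $K\pi_k$. Since $\varepsilon\le\omega<\pi_k$ for $k<N$, we obtain
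$$\mathcal E_k:=\varphi_k-\varphi_*+\omega\le K\pi_k.$$
We may thus take $\varpi_k=\mathcal E_k/K$. At a successful iteration, (4.2) gives
$$\frac1{\mathcal E_{k+1}}-\frac1{\mathcal E_k}\ge\frac{\mathcal E_k-\mathcal E_{k+1}}{\mathcal E_k^2}\ge\frac\kappa{t_k}.$$
As $\mathcal E_N\ge\omega$, it follows that $\log(1+\varepsilon S_N)\le K/\omega$, and we conclude as before. ∎

For small tolerances, the analysis of [2] takes $\varepsilon=\omega$. The problems of Theorem 5 satisfy Assumptions 1 and 2 with a common $L$. For $n=2$ and large fixed $L$, the choices $Z=3$ and $Z=1/\omega$ therefore determine the worst case over boxes:

| Class of objectives | Worst-case $N(\omega)$ |
|---|---|
| Convex, with $\operatorname{diam}\mathcal X\le L$ | $\exp(\Theta(\omega^{-1}))$ |
| Convex or general, with no bound on the diameter | $\exp(\Theta(\omega^{-2}))$ |

### 4.3 Comparison of Hessian approximations

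The *unstructured* SR1 method applies the update and the test (2.4) to $H_k$ itself, with $y_k=g_{k+1}-g_k$ and $p_k=y_k-H_ks_k$. We consider it under the condition
$$
q_k(s_k)\le q_k(ts_k)\qquad\text{for all }t\in[0,1].\tag{4.4}
$$
This condition can be enforced by shortening the step. The steps of Theorem 3 satisfy it, so enforcing it leaves our lower bounds unchanged.

**Proposition 10.** *Suppose that Assumption 1 holds and that $\varepsilon\ge\omega$. Then $N(\omega)\le K\omega^{-2}$ in each of the following cases:*

*(i) $H_k=B_k^{\rm GN}$;*

*(ii) $H_k$ is generated by the unstructured SR1 method from $\|H_0\|\le L$, the steps satisfy (4.4), $\varphi$ is convex on $\Omega$, and $\operatorname{diam}\mathcal X\le L$.*

*Proof.* It suffices to show that $\|H_k\|\le K$, and to apply Lemma 8 with $t_k=1$ and $\varpi_k=\omega$. Case (i) is immediate.

In case (ii), consider a successful iteration, and let $\psi(t)=\varphi(x_k+ts_k)$ and $Y=\langle y_k,s_k\rangle$. On $[0,1]$, the derivative $\psi'$ is nondecreasing and $L^3$-Lipschitz. Hence $0\le Y\le L^3$ and $\psi'(t)-\psi'(0)\ge\max(0,Y-L^3(1-t))$. Integrating and using $\psi(1)\le\psi(0)$, we get
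$$0\le Y^2/(2L^3)\le-\langle g_k,s_k\rangle.$$
Condition (4.4) gives $\langle g_k+H_ks_k,s_k\rangle\le0$, that is, $-\langle g_k,s_k\rangle\le2|q_k(s_k)|$. It follows that $|\langle s_k,H_ks_k\rangle|\le2|q_k(s_k)|$ and
$$|\langle p_k,s_k\rangle|\le2\sqrt{L^3|q_k(s_k)|}+2|q_k(s_k)| .$$
By (2.4), an update therefore requires $|q_k(s_k)|\ge\kappa$, and is accompanied by a decrease of $\varphi$ of at least $\eta_1\kappa$. There are thus at most $K$ updates. Inequality (4.1), which holds for $H_k$ by the same argument, completes the proof. ∎

The contrast is sharpest on the quadratic of Theorem 4. Started from $H_0=0$, the unstructured method recovers the exact Hessian at its first update. The structured method updates at every iteration and needs $\Theta(\omega^{-\Lambda})$ iterations.

Our examples also rely on the choice of $\tilde y_k$. The alternative of Dennis and Walker [6], set aside in [2, Section 2.4], enforces $H_{k+1}s_k=y_k$. If the next step solves $H_{k+1}s_{k+1}=-g_{k+1}$, symmetry gives $\langle y_k,s_{k+1}\rangle=-\langle g_{k+1},s_k\rangle$. For $\varphi=F(z)+\Gamma$, this is the secant iteration for $F'(z)=0$, which solves the quadratic in one step.

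## Conclusion

The termination theorem of [2] can be made quantitative and freed from hypothesis (1.2), provided that the optimal value is positive in the hybrid case. The resulting bounds are exponential, and they cannot be improved beyond the constant in the exponent, even for convex objectives. The loss comes from the way the objective is written as a sum of squares, which an unstructured update does not see.

These are worst-case results. The models in our examples are nearly singular, and we do not claim that the trajectories survive rounding errors. The minimizers are not isolated either. For a single problem, some degeneracy of this kind is needed, since Lemma 7 allows only finitely many updates when the iterates converge.

By (4.1) and Lemma 8, resetting the correction after a fixed number of updates restores the $O(\omega^{-2})$ bound when $\varepsilon\ge\omega$. We leave open the worst-case behavior on convex objectives of the Dennis–Walker choice and of the structured BFGS update.
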